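# On the Rank-One Rigidity of Solvability Conditions for Generalized Strong Vector Variational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

The existence theorems of Fang and Huang and of Ceng, Lin, and Yao for strong vector variational inequalities use an openness condition and a pseudomonotonicity condition. We ask how far data satisfying these conditions can be from scalar data. For the inequality $\langle Tx,y-x\rangle\notin -C\setminus\{0\}$ in $\mathbb R^d$, openness alone forces $Tx$ to have rank one at every interior nonsolution outside countably many hyperplanes. No continuity or measurability of $T$ is needed. Versions are proved for compact-valued multifunctions on separable Banach spaces and, up to a null set, for arbitrary multifunctions on $\mathbb R^d$. For continuous single-valued $T$, openness holds exactly when the inequality is pointwise equivalent to a continuous scalar one. With an added convex term $h$, rank one is forced on $Tx+h'(x)$ at interior nonsolutions where $h$ is differentiable, provided that $T$ and $h$ are continuous. With finitely many criteria on $\mathbb R^d$, it is forced at almost every nonsolution without continuity of $T$. An example in $\ell_\infty$ shows that such a proviso is needed. Pseudomonotonicity gives a similar collapse for continuous $T$.

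## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [6]. Chen and Hou [3] observed that the existence theory dealt mostly with weak solutions, and asked about strong ones. Fang and Huang [5] gave existence theorems for strong solutions, and Ceng, Lin, and Yao [2] carried their hypotheses over to multifunctions and variational-like inequalities; see also [1]. Here we ask which data satisfy those hypotheses.

Throughout, $X$ and $Y$ are real Banach spaces, $C\subseteq Y$ is a closed convex pointed cone, and $C_0=C\setminus\{0\}$. The set $K\subseteq X$ is nonempty and convex, and $U=\operatorname{int}K$. The multifunction $T:K\to2^{L(X,Y)}$ has nonempty values, and $h:K\to Y$ is convex with respect to $C$. We write $c\otimes f$ for the operator $v\mapsto f(v)c$.

**Definition 1.1** [2]. Given $A:L(X,Y)\to L(X,Y)$ and $\eta:K\times K\to X$, the generalized strong vector variational-like inequality (*GSVVLI*) asks for $x\in K$ and $s\in Tx$ such that
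$$\langle As,\eta(y,x)\rangle+h(y)-h(x)\notin -C_0,\qquad\forall y\in K.\tag{1.1}$$

In the existence theorems of [2], $\eta$ is affine in its first variable and $\eta(x,z)=\eta(x,y)+\eta(y,z)$. If $U\ne\emptyset$, this gives $\eta(y,x)=J(y-x)$ for a linear map $J$. The map $J$ is bounded when $\eta(\cdot,x)$ is continuous, which is automatic in finite dimensions and is assumed in [2, Theorems 3.3 and 3.4]. In that case we may replace each $s\in Tx$ by $(As)\circ J$. If $A$ is continuous, this preserves compactness of values and continuity of $T$.

We therefore take $A=I$ and $\eta(y,x)=y-x$. A continuous affine $h$ can likewise be absorbed into $T$. Put
$$F_s(x,y)=s(y-x)+h(y)-h(x),$$
$$P(x)=\{y\in K:F_s(x,y)\in -C_0\ \ \forall s\in Tx\},\qquad N_y=\{x\in K:y\in P(x)\},$$
and $S=\{x\in K:P(x)=\emptyset\}$. For single-valued $T$, the set $S$ is the solution set.

Each $P(x)$ is convex and contains the segment $(x,y]$ whenever it contains $y$. If $h$ has a Gâteaux derivative $h'(x)\in L(X,Y)$ at $x\in U$, convexity gives
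$$(s+h'(x))(y-x)\le_C F_s(x,y).\tag{1.2}$$

**Definition 1.2.** (i) *Condition* (O) holds if every $N_y$ is open in $K$ for the norm topology.

(ii) $T$ is *pseudomonotone with respect to* $h$ [2] if, whenever $F_s(x,y)\notin -C_0$ for some $s\in Tx$, one has $F_t(x,y)\in C$ for all $t\in Ty$.

**Theorem 1.3** (Fang and Huang [5]). *Let $T$ be single-valued, $h=0$, and $\operatorname{int}C\neq\emptyset$. Then $S\ne\emptyset$ in each of the following cases:*

(i) *$K$ is compact and* (O) *holds;*

(ii) *$X$ is reflexive, $K$ is bounded and closed, and $T$ is hemicontinuous and pseudomonotone.*

Theorem 2.2 of [2] assumes that the sets $N_y$ are weakly open, which implies (O). Theorems 3.3 and 3.4 of [2] assume pseudomonotonicity, compact values, and uniform continuity in the Hausdorff metric.

For multifunctions, the proof of [2, Theorem 2.2] yields only $S\ne\emptyset$, so that $s$ may depend on $y$. Indeed, take $K=[-1,1]$, $Y=\mathbb R$, $C=\mathbb R_+$, $h=0$, $T0=\{-1,1\}$, and $Tx=\{\operatorname{sign}x\}$ for $x\ne0$. Then (O) holds, but (1.1) has no solution. Our results do not use that theorem.

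For a nonempty set $\mathcal T\subseteq L(X,Y)$, put
$$\hat Q(\mathcal T)=\{v:\mathcal Tv\subseteq -C\},\qquad \Omega(\mathcal T)=\{v:0\notin\mathcal Tv\},\qquad Q(\mathcal T)=\hat Q(\mathcal T)\cap\Omega(\mathcal T).$$
The convex cone $\hat Q(\mathcal T)$ is closed, and $Q(\mathcal T)$ is a convex cone without its apex. The set $\Omega(\mathcal T)$ is open if $\mathcal T$ is compact. When $h=0$, we have $P(x)=K\cap(x+Q(Tx))$.

**Definition 1.4.** Let $\Phi(\mathcal T)$ be the set of unit functionals $f\in X^*$ such that $c\otimes f\in\mathcal T$ for some $c\in C_0$. We call $\mathcal T$ *essentially scalar* if $\Phi(\mathcal T)\ne\emptyset$ and
$$Q(\mathcal T)=\Big\{v\in X:\sup_{f\in\Phi(\mathcal T)}f(v)<0\Big\}.\tag{1.3}$$

Thus $Q(\mathcal T)$ is described by scalar inequalities that come from the rank-one members of $\mathcal T$ alone. A single operator is essentially scalar exactly when it equals $c\otimes f$ with $c\in C_0$ and $f\ne0$.

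**Lemma 1.5.** *Let $X$ be separable or reflexive. If $Q=Q(\mathcal T)$ is nonempty and open, then $\mathcal T$ is essentially scalar.*

*Proof.* Fix $v_0\in Q$ and put $p(v)=\inf\{t\in\mathbb R:v+tv_0\in Q\}$. Since $v_0\in\operatorname{int}Q$ and $-v_0\notin\overline Q$, the function $p$ is finite, sublinear, and Lipschitz. Moreover, $Q=\{p<0\}$ and $p(v+tv_0)=p(v)-t$. In a separable or reflexive space, a continuous convex function is Gâteaux differentiable on a dense set [10, Chapters 1 and 2].

Let $f$ be the derivative of $p$ at such a point $u$. Then $f(u)=p(u)$ and $f(v_0)=-1$, and $f$ is also the derivative at $v=u+p(u)v_0$. As $p(v)=0$, we have $v\in\overline Q\setminus Q$. Hence $sv=0$ for some $s\in\mathcal T$.

If $f(w)<0$, then $v+\varepsilon w\in Q$ for small $\varepsilon>0$, so $sw\in -C$. By continuity $s(\ker f)\subseteq -C$, and pointedness gives $s(\ker f)=\{0\}$. Thus $s=c\otimes f$ with $c=-sv_0\in C_0$, and $f/\|f\|\in\Phi(\mathcal T)$.

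Now let $w\notin Q$. Choose differentiability points $u_k\to w$, with derivatives $f_k$. The norms $\|f_k\|$ are bounded above and away from zero, and $f_k(w)\to p(w)\ge0$. Hence the supremum in (1.3) is nonnegative at $w$. Conversely, if $Q$ contains the ball of radius $\rho$ about $w$, then $f(w)\le-\rho$ for all $f\in\Phi(\mathcal T)$. □

The closest earlier result known to us is Schmeidler's theorem [11]: a nontrivial preorder on a connected space is complete if its weak sections are closed and its strict sections are open. See [7, 9] for extensions. The connectedness argument in Section 3 is in that spirit. However, the relation $y\in P(x)$ need not be transitive, only its lower sections are assumed open, and in Section 2 nothing is assumed about its dependence on $x$ beyond (O). For constant single-valued $T$ and $h=0$, the matter reduces to the elementary fact that a nontrivial closed pointed cone without its apex is open only in dimension one. We have not found a treatment of variable $T$.

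Section 2 determines what (O) forces without continuity of $T$, using a countability argument. Section 3 treats continuous data and characterizes (O) for continuous single-valued $T$ with $h=0$. Section 4 treats pseudomonotonicity.

## 2. Rigidity of the *GSVVLI* without continuity

In the lemmas and theorems of this section, $X$ is separable, $U\ne\emptyset$, and (O) holds. Fix a countable dense set $\Delta\subseteq U$ and a countable base for the topology of $K$, whose members we call basic sets.

The first lemma rests on the classical observation that a function on a second countable space has only countably many local minimum values.

**Lemma 2.1.** *There is a countable set $\Sigma\subseteq U$ such that*

(i) *$P(x)\cap\Sigma\ne\emptyset$ for every $x\in U\setminus S$;*

(ii) *if $x\in U$, $p,q\in\Delta$, and $P(x)\cap[p,q]=[p,y]$, then $y\in\Sigma$.*

*Proof.* The open sets $N_y$, $y\in U$, cover $U\setminus S$. A countable subcover gives (i).

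For (ii), fix $p,q\in\Delta$ and define on $N_p$ the function
$$g(x)=\sup\{t\in[0,1]:p+t(q-p)\in P(x)\}.$$
Suppose that the supremum is attained at $x$, with corresponding point $y$. Then $g\ge g(x)$ on the neighborhood $N_p\cap N_y$ of $x$. So $g(x)$ is the minimum of $g$ on some basic set, and only countably many such $y$ occur. Add them to $\Sigma$ for every pair $p,q$. □

When $h=0$ and $y\in P(x)$, define the linear subspace
$$W(x,y)=\{w\in X:\ y-x\pm\varepsilon w\in\hat Q(Tx)\text{ for some }\varepsilon>0\}.$$
If $y-x\notin\operatorname{int}\hat Q(Tx)$, then $W(x,y)$ is meager, being a countable union of closed symmetric convex sets with empty interior. If $\phi\in X^*$ satisfies $\phi\le0$ on $\hat Q(Tx)$ and $\phi(y-x)=0$, then $W(x,y)\subseteq\ker\phi$.

**Lemma 2.2.** *Let $h=0$ and $E\subseteq U$. For each $x\in E$, let $\Sigma_x$ be a nonempty finite subset of $P(x)\cap\Sigma$, and put $W_x=\bigcap_{y\in\Sigma_x}W(x,y)$. Then countably many of the affine subspaces $x+W_x$, $x\in E$, cover $E$.*

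*Proof.* For $x\in E$, choose $\tau\in(0,1)$ such that the points $y\pm\tau(y-x)$, $y\in\Sigma_x$, lie in $K$. They belong to $P(x)$. By (O), there is a basic set $B_x\ni x$ such that they belong to $P(x')$ for every $x'\in B_x$.

Divide $E$ into countably many classes according to the pair $(\Sigma_x,B_x)$. Let $x,x'$ be in the same class, and let $y\in\Sigma_x$. Then
$$y-x'\pm\tau(y-x)\in\hat Q(Tx'),$$
so $y-x\in W(x',y)$. Also $y-x'\in W(x',y)$. Subtracting gives $x-x'\in W_{x'}$. Hence the whole class lies in $x'+W_{x'}$. □

**Theorem 2.3.** *Let $h=0$ and let $T$ be compact-valued. Let $E$ be the set of $x\in U\setminus S$ at which $Tx$ is not essentially scalar.*

(i) *$E$ is covered by countably many meager affine subspaces. In particular, it is covered by countably many hyperplanes if $\dim X<\infty$.*

(ii) *The points of $E$ at which $Q(Tx)$ has nonempty interior are covered by countably many closed hyperplanes.*

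(iii) *Let $T$ be single-valued and $2\le r<\infty$. The points $x\in U$ at which $Q(Tx)$ has nonempty interior and $\operatorname{rank}Tx=r$ are covered by countably many closed affine subspaces of codimension $r$.*

*Proof.* Fix $x\in E$, and write $Q,\hat Q,\Omega$ for the sets associated with $Tx$. The cone $Q$ is nonempty, and by Lemma 1.5 it is not open.

If $\operatorname{int}\hat Q=\emptyset$, take any $y\in P(x)\cap\Sigma$. Then $W(x,y)$ is meager.

Suppose that $\operatorname{int}\hat Q\ne\emptyset$. Since $\Omega$ is open and $Q$ is not, there is $v\in\Omega\cap\partial\hat Q$. After scaling $v$, some ball $B$ about $x+v$ lies in $U\cap(x+\Omega)$. Choose $p,q\in\Delta\cap B$ with $p-x\in\operatorname{int}\hat Q$ and $q-x\notin\hat Q$. Then
$$P(x)\cap[p,q]=(x+\hat Q)\cap[p,q]=[p,y],\qquad y-x\in\partial\hat Q.\tag{2.1}$$
By Lemma 2.1, $y\in\Sigma$. A functional supporting $\hat Q$ at $y-x$ shows that $W(x,y)$ lies in a closed hyperplane. Lemma 2.2, with $\Sigma_x=\{y\}$, now gives (i) and (ii).

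For (iii), let $s=Tx$. Every $W(x,y)$ contains $\ker s$. We claim that for each $w\notin\ker s$ there is $y\in P(x)\cap\Sigma$ with $w\notin W(x,y)$.

Replacing $w$ by $-w$ if necessary, assume that $w\notin\hat Q$. Since $r\ge2$, we can choose $v\in\operatorname{int}\hat Q$ with $sv$ and $sw$ linearly independent. Enlarge $w$ so that $v+w\notin\hat Q$. Then shrink both vectors by the same factor, so that $x+[v,v+w]\subseteq U$. This segment lies in $x+\Omega$.

Choose $\rho>0$ such that $\hat Q$ contains the ball of radius $2\rho$ about $v$. Take $p,q\in\Delta$ so close to $x+v$ and $x+v+w$ that
$$\|p-x-v\|<\rho,\qquad\|q-p-w\|<\rho,\qquad q-x\notin\hat Q,\qquad[p,q]\subseteq x+\Omega.$$
Then (2.1) holds with some $y\in\Sigma$. Let $\phi$ be a unit functional with $\phi\le0$ on $\hat Q$ and $\phi(y-x)=0$. We have $\phi(p-x)\le-\rho$, and so $\phi(q-p)\ge\phi(y-p)\ge\rho$. Hence $\phi(w)>0$, which proves the claim.

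Since $X/\ker s$ is finite-dimensional, finitely many of these subspaces $W(x,y)$ have intersection $\ker s$. Lemma 2.2 completes the proof. □

For single-valued $T$, the cone $Q(Tx)$ has nonempty interior whenever $x$ is not a weak solution, that is, whenever $\langle Tx,y-x\rangle\in-\operatorname{int}C$ for some $y\in K$. So in $\mathbb R^d$, $d\ge2$, all but countably many interior points at which $Tx$ is injective are weak solutions.

No compactness of values is assumed in [2, Theorem 2.2]. To cover this case, we recall a theorem on convex surfaces.

**Lemma 2.4** (Ewald, Larman, and Rogers [4]). *For a convex body in $\mathbb R^d$, $d\ge2$, the unit vectors parallel to segments in its boundary form a set of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure.*

**Theorem 2.5.** *Let $X=\mathbb R^d$ and $h=0$, and let $T$ have arbitrary nonempty values. Then $Tx$ is essentially scalar for all $x\in U\setminus S$ outside a Lebesgue null set.*

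*Proof.* By Lemma 1.5, it suffices to show that $E=\{x\in U:Q(Tx)\text{ is not open}\}$ is null. This set is empty if $d=1$, so let $d\ge2$.

For $x\in E$, choose a boundary point $v$ of $Q(Tx)$ that belongs to $Q(Tx)$. Choose a nonzero functional $\phi_x$ with $\phi_x\le0$ on $Q(Tx)$ and $\phi_x(v)=0$. Choose a coordinate functional $\ell$, with a sign, such that $\ell(v)>0$. Finally, choose rationals $a,b$ with $\ell(x)<a<b$ such that the ray $x+\mathbb R_+v$ meets $\{\ell=a\}$ and $\{\ell=b\}$ inside $U$.

The two intersection points lie in $P(x)$. Hence they lie in $P(x')$ for all $x'$ in some basic set $B\ni x$. Divide $E$ into countably many classes according to $\ell,a,b,B$, and an integer bound for the norms of the two points.

Fix a class $E'$, and regard $\ell$ as the last coordinate. Write the two points as $(\alpha(x),a)$ and $(\beta(x),b)$. The restriction $\bar\phi_x$ of $\phi_x$ to $\mathbb R^{d-1}$ is nonzero, because $\phi_x(v)=0\ne\ell(v)$. For $x,x'\in E'$, the two points associated with $x'$ lie in $P(x)$. Therefore
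$$\bar\phi_x(\alpha(x'))\le\bar\phi_x(\alpha(x)),\qquad\bar\phi_x(\beta(x'))\le\bar\phi_x(\beta(x)).\tag{2.2}$$

Let $A_1$ and $A_2$ be the closed convex hulls of $\alpha(E')$ and $\beta(E')$. Let $Z$ be the compact set of pairs $(\alpha,\beta)\in A_1\times A_2$ at which $A_1$ and $A_2$ have a common outer unit normal. By (2.2), $E'$ is contained in the $\sigma$-compact set
$$G=\{(\lambda_t\alpha-\mu_t\beta,\,t):(\alpha,\beta)\in Z,\ t<a\},\qquad\lambda_t=\frac{b-t}{b-a},\quad\mu_t=\frac{a-t}{b-a}.$$

Fix $t<a$, and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^{d-1}$. Consider the convex body
$$M=\operatorname{conv}\Big[\big((\lambda_tA_1+\mathbb B)\times\{1\}\big)\cup\big((\mu_tA_2+\mathbb B)\times\{0\}\big)\Big].$$
If $(\alpha,\beta)\in Z$ has common normal $u$, then $(\lambda_t\alpha+u,1)$ and $(\mu_t\beta+u,0)$ lie in a common supporting hyperplane of $M$. The segment joining them lies in $\partial M$ and has direction $(\lambda_t\alpha-\mu_t\beta,1)$. By Lemma 2.4, the section of $G$ at height $t$ is null in $\mathbb R^{d-1}$. Fubini's theorem shows that $G$ is null. □

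With finitely many criteria, an arbitrary convex term is allowed.

**Theorem 2.6.** *Let $X=\mathbb R^d$, $Y=\mathbb R^m$, and $C=\mathbb R^m_+$, and let $T$ be single-valued. Let $E$ be the set of $x\in U\setminus S$ at which $h$ is differentiable and $Tx+h'(x)$ is not essentially scalar. Then $E$ is covered by countably many boundaries of convex sets. In particular, $Tx+h'(x)$ has rank one for almost every $x\in U\setminus S$.*

*Proof.* Let $x\in E$, $L=Tx+h'(x)$, and $F=F_{Tx}$. By (1.2), the range of $L$ meets $-C_0$. Hence $\operatorname{rank}L\ge2$.

Suppose first that $P(x)$ has dimension $k<d$. Choose $k+1$ affinely independent points of $P(x)$, and a basic set $B\ni x$ such that they lie in $P(x')$ for all $x'\in B$. Two points $x$ with the same $k$ and $B$ then have the same affine hull $\operatorname{aff}P(x)$. Since $x\in\overline{P(x)}$, such points are covered by countably many hyperplanes.

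Suppose now that $P(x)$ has nonempty interior. Write $F_i(x,\cdot)=h_i-\ell_i$ with $\ell_i$ affine, and put
$$G_i=\{y\in U:h_i(y)\le\ell_i(y)\}.$$
Choose $v$ with $x+v\in\operatorname{int}P(x)$, so that $Lv\ne0$. Choose $w$ such that $Lv,Lw$ are independent and $Lw\notin -C$. For small $\varepsilon>0$, the segment $x+\varepsilon[v,w]$ lies in $U$ and has the following properties:

- it starts in $\operatorname{int}P(x)$;
- it ends outside $\bigcap_iG_i$;
- it contains no zero of $F(x,\cdot)$.

These properties persist when its endpoints are moved slightly to $p,q\in\Delta$. Then $P(x)\cap[p,q]=[p,y]$, where $y\in\partial G_i$ for some $i$. By Lemma 2.1, $y\in\Sigma$.

Letting $\varepsilon\to0$, we find an index $i$ such that $x$ lies in the closure of $\Sigma_i=\Sigma\cap\partial G_i$. If $\operatorname{aff}\Sigma_i\ne\mathbb R^d$, then $x$ lies in one of the countably many proper affine subspaces spanned by points of $\Sigma$. Otherwise, since $\ell_i=h_i$ on $\Sigma_i$, the function $\ell_i$ is determined by $d+1$ points of $\Sigma$. Then $G_i$ belongs to a fixed countable family of convex sets, and $x\in\partial G_i$.

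The last assertion follows because boundaries of convex sets are null and $h$ is differentiable almost everywhere in $U$. □

The next examples show that the exceptional sets in Theorem 2.3 do occur, and that Theorem 2.6 fails for infinitely many criteria.

**Example 2.7.** Let $K\subseteq\mathbb R^d$ be a convex body, where $d\geq 2$, and let $h=0$.

(a) Let $Y=\mathbb R^3$ and $C=\mathbb R^3_+$. Put $(Tx)v=(v_1,v_2,-v_2)$ if $x_2=0$, and $(Tx)v=(v_1,0,0)$ otherwise. Then $N_y=K\cap\{x_1>y_1\}$ if $y_2=0$, and $N_y=K\cap\{x_1>y_1,\ x_2\ne0\}$ otherwise. So (O) holds, and every point of $U\cap\{x_2=0\}$ is exceptional.

(b) Let $2\le r\le d$, $Y=\mathbb R^r$, and $C=\{u:u_1\ge|(u_2,\dots,u_r)|\}$. Let $\pi$ be the projection onto the first $r$ coordinates, and let $(a_n)$ be any sequence of distinct points of $\mathbb R^r$. Put
$$(Tx)v=(v_1,v_2/n,\dots,v_r/n)\ \text{ if }\pi x=a_n,\qquad (Tx)v=(v_1,0,\dots,0)\ \text{ otherwise}.$$
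Let $x\in N_y$, so that $y_1<x_1$, and let $x'$ be close to $x$. If $\pi x'=\pi x$, then $Tx'(y-x')=Tx(y-x)$. Otherwise $\pi x'$ avoids any prescribed initial part of $(a_n)$, and so $Tx'(y-x')\in-\operatorname{int}C$. Thus (O) holds. The codimension in Theorem 2.3(iii) is therefore sharp, and the exceptional set can be dense.

**Example 2.8.** Let $K$ be the closed unit disc in $\mathbb R^2$, and let $Y=\ell_\infty$ with its positive cone. We construct a single-valued $T$ and a convex $h$ with Lipschitz derivative such that (O) holds, $U\cap S=\emptyset$, and $Tx+h'(x)$ has rank two throughout $U$.

Let $\Gamma=\{v:|v_2|<v_1\}$, and put
$$V(x)=\bigcup_{k\ge1}\{y\in4^{-k}\mathbb Z^2:y-x\in\Gamma,\ |y-x|<2^{-k}\},\qquad R(x)=\operatorname{conv}V(x).$$
Each set $\{x:y\in R(x)\}$ is open. The set $V(x)\cup\{x\}$ is compact, and $V(x)$ contains sequences that tend to $x$ with directions tending to the two edges of $\Gamma$. Hence $(x,y]\subseteq R(x)$ for every $y\in R(x)$. It follows that $R(x)\cup\{x\}=\operatorname{conv}(V(x)\cup\{x\})$ is compact and convex.

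Enumerate the affine functions with rational coefficients as $(b_n)$. Put $h_n=\kappa_n\max(b_n,0)^2$, with $\kappa_n>0$ so small that $h_n$ and $\nabla h_n$ are $1$-Lipschitz and bounded by $1$ on $K$. Put $\theta_n(x)=0$ if $b_n\le0$ on $R(x)$, and $\theta_n(x)=2$ otherwise. Define
$$h=(0,0,h_1,h_2,\dots),\qquad(Tx)v=(-v_1-v_2,\ -v_1+v_2,\ -\theta_1(x)v_1,\ -\theta_2(x)v_1,\dots).$$

Let $y\in K\cap R(x)$ and $v=y-x$. The first two coordinates of $F_{Tx}(x,y)$ are negative. The coordinate belonging to $h_n$ is zero if $\theta_n(x)=0$, and is at most $|v|-2v_1<0$ otherwise. If instead $y\in K$ lies outside $R(x)\cup\{x\}$, then some $b_n$ is nonpositive on $R(x)$ and positive at $y$, and the corresponding coordinate is positive.

Thus $P(x)=K\cap R(x)$. So (O) holds and $U\cap S=\emptyset$. The first two coordinates show that $Tx+h'(x)$ has rank two.

We do not know whether the last assertion of Theorem 2.6 holds for every nonpolyhedral cone in a finite-dimensional space $Y$.

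## 3. Rigidity of the *GSVVLI* with continuity

We now allow arbitrary $Y$ and $C$, and show that continuity along segments removes the exceptional sets at the points where $h$ is differentiable. For compact-valued $T$, continuity refers to the Hausdorff metric.

**Theorem 3.1.** *Let $X$ be separable or reflexive, let $T$ be compact-valued, and let $T$ and $h$ be continuous along every segment in $K$. Suppose that* (O) *holds. Then $Tx+h'(x)$ is essentially scalar at every $x\in U\setminus S$ at which $h$ is Gâteaux differentiable.*

*Proof.* Put $\mathcal T=Tx+h'(x)$, $Q=Q(\mathcal T)$, and $\Omega=\Omega(\mathcal T)$. Choose $v$ with $x+v\in P(x)$. Then $v\in Q$ by (1.2). By Lemma 1.5, it suffices to prove that $Q$ is open.

Let $w\in Q$. The segment $[v,w]$ lies in the open set $\Omega$, so $[v,u]\subseteq\Omega$ for all $u$ near $w$. Fix such a $u$. For small $\varepsilon>0$ and $t\in[0,1]$, put
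$$y=x+\varepsilon v,\qquad x_t=x+\varepsilon t(v-u),\qquad u_t=(1-t)v+tu,$$
and $\mathcal F_t=\{F_s(x_t,y):s\in Tx_t\}$. Since $y-x_t=\varepsilon u_t$, we have
$$\varepsilon^{-1}F_s(x_t,y)=su_t+\frac{h(x+\varepsilon v)-h(x+\varepsilon t(v-u))}{\varepsilon}.$$
All the points $x_t$ lie on one line through $x$. Consequently,
$$\varepsilon^{-1}\mathcal F_t\longrightarrow\mathcal Tu_t\qquad(\varepsilon\to0^+)\tag{3.1}$$
in the Hausdorff metric, uniformly in $t$.

The compact set $\bigcup_t\mathcal Tu_t$ does not contain $0$. So, for small $\varepsilon$, no $\mathcal F_t$ contains $0$, and
$$\{t\in[0,1]:x_t\in N_y\}=\{t\in[0,1]:\mathcal F_t\subseteq -C\}.$$
The left-hand set is open in $[0,1]$ by (O), and it contains $0$. The right-hand set is closed by continuity. Hence both equal $[0,1]$.

Taking $t=1$ in (3.1) gives $\mathcal Tu\subseteq -C$. As $u\in\Omega$, we conclude that $u\in Q$. □

For single-valued $T$ and $h=0$, this leads to a characterization that includes boundary points and sets without interior.

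**Theorem 3.2.** *Let $X$ be any Banach space, let $h=0$, and let $T:K\to L(X,Y)$ be continuous. Let $X_K$ be the closed linear span of $K-K$. The following are equivalent:*

(i) (O) *holds;*

(ii) *$S$ is closed in $K$, and $Tx|_{X_K}$ has rank one for every $x\in K\setminus S$;*

(iii) *there is a continuous $f:K\to X_K^*$ such that, for all $x,y\in K$,*
$$\langle Tx,y-x\rangle\in -C_0\iff\langle f(x),y-x\rangle<0.\tag{3.2}$$

*Proof.* Assume (i). The set $K\setminus S=\bigcup_yN_y$ is open in $K$. Let $x\in N_y$, and let $z\in K$ be such that $y-x$ and $z-x$ are independent.

Restrict the problem to the triangle with vertices $x,y,z$, regarded as a subset of its plane. Condition (O) is inherited. Interior points $x'$ of the triangle near $x$ belong to $N_y$. By Theorem 3.1, $Tx'$ has rank one on $\operatorname{span}\{y-x,z-x\}$. Letting $x'\to x$ shows that $Tx(z-x)$ is a multiple of the nonzero vector $Tx(y-x)$. The vectors $z-x$, $z\in K$, span a dense subspace of $X_K$, so (ii) follows.

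Assume (ii). For $x\notin S$, there is a unique representation
$$Tx|_{X_K}=c(x)\otimes g(x),\qquad c(x)\in C_0,\quad\|g(x)\|=1.$$
Given $x_0\notin S$, separation provides $\psi\in Y^*$ with $\psi\ge0$ on $C$ and $\psi(c(x_0))>0$. Near $x_0$, the functional $g(x)$ is the normalization of the nonzero functional $\psi\circ Tx|_{X_K}$. Thus $g$ is continuous on $K\setminus S$.

Put $f=0$ on $S$, and $f(x)=\min\{1,\operatorname{dist}(x,S)\}\,g(x)$ elsewhere, with $\operatorname{dist}(x,\emptyset)=\infty$. Then $f$ is continuous and satisfies (3.2).

Finally, (iii) implies (i), since $x\mapsto\langle f(x),y-x\rangle$ is continuous. □

So every instance of Theorem 1.3(i) with continuous $T$ is, inequality by inequality, a continuous scalar variational inequality. For polynomial data of higher rank, the hypothesis leaves nothing to solve.

**Corollary 3.3.** *Let $K\subseteq\mathbb R^d$ have nonempty interior, and let $Y=\mathbb R^m$ and $h=0$. Let $T$ be a polynomial map, for instance an affine one, with $\operatorname{rank}Tx\ge2$ for some $x$. Then* (O) *holds if and only if every point of $K$ is a solution.*

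*Proof.* Some $2\times2$ minor of $Tx$ is a nonzero polynomial. Hence the rank is at least two on a dense subset of $K$. If (O) holds, Theorem 3.2 shows that $S$ is closed in $K$ and contains this subset, so $S=K$. Conversely, if $S=K$, then every $N_y$ is empty. □

## 4. Rigidity of the *GSVVLI* with pseudomonotonicity

It remains to examine the hypotheses of [2, Theorems 3.3 and 3.4]. Here all members of $Tx+h'(x)$ collapse to a single direction. The argument adapts the familiar proof that a lower semicontinuous monotone operator is single-valued at interior points of its domain. Related results for scalar pseudomonotone operators appear in [8].

**Theorem 4.1.** *Let $T$ be compact-valued, continuous along segments, and pseudomonotone with respect to $h$. Let $h$ be Gâteaux differentiable at $x\in U$. Then either $Tx+h'(x)=\{0\}$, or there are a nonzero $f\in X^*$ and a set $C_x\subseteq C_0$ such that*
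$$Tx+h'(x)=\{c\otimes f:c\in C_x\}.$$

*Proof.* Let $L=s+h'(x)$ and $L'=s'+h'(x)$, with $s,s'\in Tx$. We first show that
$$Lv\notin -C_0\ \Longrightarrow\ L'v\in C.\tag{4.1}$$
If $Lv\notin -C_0$, then (1.2) gives $F_s(x,x+\varepsilon v)\notin -C_0$ for small $\varepsilon>0$. Choose $t_\varepsilon\in T(x+\varepsilon v)$ with $t_\varepsilon\to s'$. Pseudomonotonicity gives
$$t_\varepsilon v+\varepsilon^{-1}\big(h(x+\varepsilon v)-h(x)\big)\in C.$$
Letting $\varepsilon\to0^+$ proves (4.1).

With $L'=L$, (4.1) shows that the range of $L$ lies in $C\cup(-C)$. A subspace of dimension at least two remains connected when the origin is removed. It therefore cannot be split between the disjoint relatively closed sets $C_0$ and $-C_0$. So $L=0$, or $L=c\otimes f$ with $c\in C_0$ and $f\ne0$.

Applying (4.1) to $\pm v$ with $v\in\ker L$ gives $\ker L\subseteq\ker L'$. By symmetry, the two kernels coincide. If $L=c\otimes f\ne0$, it follows that $L'=c'\otimes f$ for some $c'\ne0$. Applying (4.1) to a vector with $f(v)=1$ gives $c'\in C$. □

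For single-valued $T$ and $h=0$, this proof uses only the convergence $\langle T(x+\varepsilon v),v\rangle\to\langle Tx,v\rangle$ as $\varepsilon\to0^+$. Hence every operator covered by Theorem 1.3(ii) has rank at most one throughout the interior of $K$.
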